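# Generalized S-estimators and the best global robustness attainable with a monotone residual criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Berrendero (2002) found the rate at which the maximum bias of a generalized S-estimator (GS-estimator) explodes at its breakdown point. His result covers score functions of finite local order and, in regression, the Gaussian model. We obtain the rate and its constant for a larger class of *weighted* S- and GS-estimators, without smoothness of the score, symmetry or normality. We assume continuity conditions on the densities and a regular variation condition. In regression we take breakdown point 1/2 and, for GS-estimators, unimodal error differences.

Under the same conditions we bound from below the explosion of every estimator that minimizes a monotone functional of the absolute residuals, or of their absolute pairwise differences. The bound is attained when the tail index of the errors is at least one. At the Gaussian model the optimal constants are one half of those of the least median of squares and the least quartile difference.

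At that model we also construct, in each of the two classes, a single functional with minimax bias for *every* fraction of contamination $\epsilon<1/2$. For any $\epsilon_0>0$, a variant is minimax for all $\epsilon\in[\epsilon_0,1/2)$ and fully efficient.

**Key words:** Explosion rate, Maxbias curve, Minimax bias, GS-estimators, Regular variation, Robust regression.

**AMS subject classification:** 62F35.

## 1 Introduction

We study the estimation of the slope $\boldsymbol\theta_0\in\mathbb R^p$ in the model

$$y_i=\alpha_0+\boldsymbol\theta_0'\mathbf x_i+\sigma_0u_i,\qquad i=1,\dots,n,\tag{1}$$

from the residuals $r_i=y_i-\alpha-\boldsymbol\theta'\mathbf x_i$. An S-estimator (Rousseeuw and Yohai, 1984) minimizes an M-scale of the $r_i$. A GS-estimator (Croux, Rousseeuw and Hössjer, 1994) minimizes an M-scale of the $r_i-r_j$. With a jump score function and breakdown point 1/2, they become the least median of squares (LMS) and the least quartile difference (LQD).

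The maxbias curve $B(\epsilon)$ is the largest asymptotic bias that a fraction $\epsilon$ of contamination can cause. Berrendero *et al.* (1998) compared estimators with a common breakdown point $\epsilon^*$ through their relative explosion rate

$$r(\mathbf T_1,\mathbf T_2)=\lim_{\epsilon\uparrow\epsilon^*}B_{\mathbf T_1}(\epsilon)/B_{\mathbf T_2}(\epsilon).$$

The main theorem of Berrendero (2002, Theorem 2) expresses the explosion of a GS-scale through the first nonzero derivative of its score function at the origin. For Gaussian regression he deduced that flatter scores are more robust, which favours the LQD. Even so, $r(\mathrm{LQD},\mathrm{LMS})=1.91$, and he interpreted this as the cost of higher efficiency.

Optimality results are known for a *fixed* $\epsilon$. With elliptical regressors, minimizing a suitable quantile of the $|r_i|$ gives minimax bias among residual admissible estimators (Martin, Yohai and Zamar, 1989; Yohai and Zamar, 1993). Berrendero and Romo (1998) proved the counterpart for the $|r_i-r_j|$. In both cases the quantile depends on $\epsilon$, which is unknown. Berrendero and Zamar (2001) computed maxbias curves for non-elliptical regressors. Berrendero, Mendes and Tyler (2007) showed that constrained M-estimators (CM-estimators) can dominate a given S-estimator at the Gaussian model.

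The next example shows that the LMS and the LQD can both be improved considerably.

**Example.** Let $G_{\boldsymbol\theta}(s)$ be the probability that $|r_1-r_2|\le s$. The LQD minimizes the first quartile of $G_{\boldsymbol\theta}$. Define $\mathbf T$ instead by maximizing

$$\frac{G_{\boldsymbol\theta}(s)-1/4}{s^2}$$

over $\boldsymbol\theta$ and $s>0$. At the Gaussian model, Theorem 2 below shows that $\mathbf T$ has breakdown point 1/2 and that

$$r(\mathbf T,\mathrm{LQD})=\tfrac12,\qquad r(\mathbf T,\mathrm{LMS})=\tfrac{2\sqrt2+1}{4}\approx0.957 .$$

By Theorem 3, no monotone criterion based on pairwise differences has a smaller explosion constant.

Section 2 extends Berrendero's theorem to weighted scales, nonsmooth scores, and asymmetric or heavy-tailed errors. Section 3 treats regression with breakdown point 1/2 under assumptions A1–A5 below, which allow non-elliptical designs. It also finds the optimal explosion constant when the errors have tail index at least one. Section 4 is restricted to the Gaussian model and removes the dependence on $\epsilon$ from the two minimax estimators mentioned above. Section 5 concludes, and the proofs are in the Appendix.

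All our optimality statements refer to monotone residual criteria, defined in Section 3. They do not cover procedures that use the regressors directly, such as the projection estimators of Maronna and Yohai (1993).

## 2 Global robustness of weighted dispersion estimators

We treat ordinary ($m=1$) and generalized ($m=2$) estimators together. The score function satisfies

**A1.** *$\chi$ is even and nondecreasing on $[0,\infty)$, with $\chi(0)=\chi(0+)=0$ and $\chi(\infty)=1$. Moreover $\ell=\int_0^\infty\bar\chi<\infty$, where $\bar\chi=1-\chi$.*

For independent $X,Y$ with distribution $F$, let

$$P_F(s)=\sup_\mu E\bar\chi\Big(\frac{X-\mu}{s}\Big)\quad(m=1),\qquad P_F(s)=E\bar\chi\Big(\frac{X-Y}{s}\Big)\quad(m=2).$$

With the convention $s/0=\infty$, the *weighted scale* is

$$S(F)=\inf_{s>0}\frac{s}{w(P_F(s))}.\tag{2}$$

The weight satisfies

**A2.** *$w:[0,1]\to[0,\infty)$ is nondecreasing and left-continuous. For some $\beta\in(0,1)$ and $a\in[0,1)$, it vanishes exactly on $[0,\beta^m]$, and $w(\beta^m+m\beta^{m-1}t)\sim t^a$ as $t\downarrow0$.*

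The weight $w(z)=I\{z>\beta^m\}$ gives the usual S- or GS-scale with constant $b=1-\beta^m$; we call this case *unweighted*. The idea of a penalized minimization over $s$ comes from the CM-estimators of Mendes and Tyler (1996), which correspond to $m=1$ and $w(z)=e^{c(z-\beta)}I\{z>\beta\}$. All of these have $a=0$. Our gains come from taking $a>0$.

Let $C_0$ be the space of continuous functions vanishing at infinity, with the supremum norm. For the error distribution $F_0$, put $g(s)=1-P_{F_0}(s)$ and $g^{-1}(t)=\inf\{s>0:g(s)\le t\}$. We assume

**A3.** *$F_0$ has a density $f_0\in C_0$.*

**A4.** *For some $\rho\in[0,\infty)$ and all $\omega>0$, $g^{-1}(\omega t)/g^{-1}(t)\to\omega^{-\rho}$ as $t\downarrow0$.*

Let $B^+(\epsilon)$ and $B^-(\epsilon)$ be the supremum and the infimum of $S((1-\epsilon)F_0+\epsilon H)$ over all distributions $H$. Making $S$ Fisher-consistent would divide both by $S(F_0)$. For a density $f$, write

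$$K(f)=\|f\|_\infty\quad(m=1),\qquad K(f)=\|f\|_\infty+\frac{1-\beta}{2\beta}\|f\|_2^2\quad(m=2).$$

Throughout, $0^0=1$.

**Theorem 1.** *Assume A1–A3.*

*(a) If A4 holds, then as $\delta=1-\beta-\epsilon\downarrow0$,*

$$B^+(\epsilon)\sim\frac{(a+\rho)^{a+\rho}}{a^a\rho^\rho}\;\delta^{-a}\,g^{-1}(m\delta/\beta).\tag{3}$$

*(b) As $\delta=\beta-\epsilon\downarrow0$,*

$$B^-(\epsilon)\sim\frac{1}{a^a(1-a)^{1-a}}\;\frac{\delta^{1-a}}{2(1-\beta)\,\ell\,K(f_0)}.\tag{4}$$

*Relation (4) is uniform for $f_0$ in any compact set of densities in $C_0$.*

REMARK 1: Here are three cases in which A4 holds.

(i) Let $m=2$, $\chi(x)\sim Ax^\kappa$ as $x\downarrow0$, and $E|u|^\kappa<\infty$, where $A,\kappa>0$. Dominated convergence gives $g(s)\sim AE|u_1-u_2|^\kappa s^{-\kappa}$, so $\rho=1/\kappa$. For an unweighted scale, integer $\kappa$ and symmetric unimodal $f_0$, (3) and (4) are then the two parts of Theorem 2 of Berrendero (2002).

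(ii) Let $m=2$, let $P(|u_1-u_2|>s)$ vary regularly with index $-\gamma<0$, and let $\chi(x)=O(x^\kappa)$ at zero for some $\kappa>\gamma$. Regard $\chi$ as the distribution function of an independent variable $C>0$. Then $C^{-1}$ has a finite moment of order greater than $\gamma$, and Breiman's lemma (see Cline and Samorodnitsky, 1994) gives

$$g(s)=P(|u_1-u_2|/C>s)\sim E(C^{-\gamma})\,P(|u_1-u_2|>s).$$

Hence $\rho=1/\gamma$. Flatness of $\chi$ beyond the tail index does not improve the order of explosion.

(iii) For the jump score $\chi(x)=I\{|x|>1\}$ and standard normal errors, $g^{-1}(t)\sim\sqrt{2m\log(1/t)}$ and $\rho=0$. The jump score also has $\rho=0$ for bounded errors.

## 3 Global robustness of weighted regression estimators

In model (1) we take $\alpha_0=0$, $\boldsymbol\theta_0=\mathbf 0$ and $\sigma_0=1$. Bias is measured in the Euclidean norm, after any desired linear standardization of $\mathbf x$. Let $H_0$ be the distribution of $(y,\mathbf x)$, and let $V_\epsilon$ consist of all mixtures $(1-\epsilon)H_0+\epsilon\tilde H$. Write $G_{H,\alpha,\boldsymbol\theta}$ for the distribution function under $H$ of $|r_1|$ if $m=1$, and of $|r_1-r_2|$ if $m=2$.

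**Definition 1.** *A* monotone criterion *is an extended real-valued functional $J$ on distribution functions on $[0,\infty)$ such that $G_1\le G_2$ implies $J(G_1)\ge J(G_2)$. The corresponding estimator minimizes $J(G_{H,\alpha,\boldsymbol\theta})$ over $(\alpha,\boldsymbol\theta)$.*

Minimizers need not exist or be unique. We therefore define $B_J(\epsilon)$ as the supremum of $\limsup_k\|\boldsymbol\theta_k\|$ over all $H\in V_\epsilon$ and all minimizing sequences $(\alpha_k,\boldsymbol\theta_k)$.

Quantiles, trimmed sums of squares and M-scales are monotone criteria. So is

$$J(G)=\inf_{s>0}\,s\Big/w\Big(\int\bar\chi(r/s)\,dG(r)\Big).$$

Its slope estimator minimizes the scale (2) of $y-\boldsymbol\theta'\mathbf x$. We denote this estimator by $\mathbf T_{\chi,w}$ and its maxbias by $B_{\chi,w}$. For the model we assume

**A5.** *$u$ and $\mathbf x$ are independent. For each unit vector $\mathbf v$, $\mathbf v'\mathbf x$ has a density $f_{\mathbf v}$, and $\mathbf v\mapsto f_{\mathbf v}$ is continuous into $C_0$. If $m=2$, the density of $u_1-u_2$ is unimodal.*

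The last condition holds for every unimodal $f_0$, symmetric or not (Hodges and Lehmann, 1954). From now on $\beta=1/2$. Put $\delta=1/2-\epsilon$ and

$$K_1=\max_{\mathbf v}\|f_{\mathbf v}\|_\infty,\qquad K_2=\max_{\mathbf v}\big(\|f_{\mathbf v}\|_\infty+\tfrac12\|f_{\mathbf v}\|_2^2\big).$$

**Theorem 2.** *Under A1–A5 with $\beta=1/2$, as $\delta\downarrow0$,*

$$B_{\chi,w}(\epsilon)\sim\Gamma(a,\rho)\,\ell K_m\,\frac{g^{-1}(2m\delta)}{\delta},\qquad \Gamma(a,\rho)=\frac{(a+\rho)^{a+\rho}(1-a)^{1-a}}{\rho^\rho}.\tag{5}$$

Since $\Gamma(0,\rho)=1$, a CM-estimator explodes exactly as the S-estimator with the same score does.

**Corollary 1.** *Suppose that the estimators being compared satisfy the assumptions of Theorem 2.*

*(a) The explosion rate of $\mathbf T_{\chi,w}$ relative to the unweighted estimator with the same $\chi$ and $m$ is $\Gamma(a,\rho)$. If $\rho\le1$, it is smallest at $a=(1-\rho)/2$, where it equals*

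$$\Gamma^*(\rho)=\rho^{-\rho}\Big(\frac{1+\rho}{2}\Big)^{1+\rho}.$$

*Moreover $\Gamma^*(0)=1/2$, and $\Gamma^*(\rho)<1$ for all $\rho<1$.*

*(b) The unweighted GS- and S-estimators with the same score satisfy*

$$\limsup_{\epsilon\uparrow1/2}B_{GS}(\epsilon)/B_S(\epsilon)\le3,$$

*and no smaller constant is valid for all scores and models.*

*(c) At the Gaussian model, the ratio in (b) converges to $2^{-\rho}(\sqrt2+\tfrac12)$.*

REMARK 2: Part (c) covers both Theorem 4 of Berrendero (2002), for scores differing only in the tuning constant, and the LQD comparison of Croux *et al.* (1994). It agrees with Berrendero's Table 3. In the version of his paper available to us, the factor $2\sqrt2/(2\sqrt2+1)$ in formulas (16) and (17) should be inverted.

| Score | $\rho$ | Best $a$ | Weighted / unweighted | GS / S | Weighted GS / S |
|---|---|---|---|---|---|
| Truncated linear | 1 | 0 | 1 | 0.957 | 0.957 |
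| Huber, Tukey | 1/2 | 1/4 | 0.919 | 1.354 | 1.243 |
| $\min\{x^6,1\}$ | 1/6 | 5/12 | 0.719 | 1.705 | 1.226 |
| Jump | 0 | 1/2 | 0.5 | 1.914 | 0.957 |

Table 1: Relative explosion rates at the Gaussian model.

The next theorem shows that the weighted jump estimator cannot be improved by any other monotone criterion.

**Theorem 3.** *Let $\chi(x)=I\{|x|>1\}$, define $g$ from this score, and assume A3–A5. Then every monotone criterion satisfies*

$$\liminf_{\delta\downarrow0}\frac{\delta\,B_J(1/2-\delta)}{K_m\,g^{-1}(2m\delta)}\ \ge\ \Gamma^*(\rho).\tag{6}$$

*If $\rho\le1$, the ratio converges to $\Gamma^*(\rho)$ for $\mathbf T_{\chi,w}$ with*

$$w(z)=(z-2^{-m})^{(1-\rho)/2}\,I\{z>2^{-m}\}.$$

The optimal estimator does not depend on the design, and it depends on the errors only through $\rho$. For $m=2$ and $\rho=0$ it is the estimator of the Example.

## 4 Minimax bias for all fractions of contamination

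In this section $H_0=N(\mathbf 0,I_{p+1})$. Let $\Psi(x)=P(|Z|\le x)$ for a standard normal $Z$, and define

$$G^+_\epsilon(s)=(1-\epsilon)^m\Psi(s/\sqrt m),$$

$$G^-_\epsilon(s)=\begin{cases}\epsilon+(1-\epsilon)\Psi(s),&m=1,\\ \epsilon^2+2\epsilon(1-\epsilon)\Psi(s)+(1-\epsilon)^2\Psi(s/\sqrt2),&m=2.\end{cases}$$

These describe contaminated residuals that are dispersed at infinity and concentrated at zero, respectively. Let $U(z,\epsilon)$ and $L(z,\epsilon)$ be the logarithms of $(G^+_\epsilon)^{-1}(z)$ and $(G^-_\epsilon)^{-1}(z)$. Write $U_2$ and $L_2$ for their derivatives in the second argument. For $\epsilon,\nu\in(0,1/2)$, put

$$R(\epsilon,\nu)=\min_{\epsilon^m<z<(1-\nu)^m}\big[U(z,\nu)-L(z,\epsilon)\big],\qquad B^*(\epsilon)=\big(e^{2R(\epsilon,\epsilon)}-1\big)^{1/2}.\tag{7}$$

Let $z(\epsilon)$ be the smallest minimizer in (7) when $\nu=\epsilon$. The known minimax estimator for a given $\epsilon$ minimizes the quantile of order $z(\epsilon)$.

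To remove the dependence on $\epsilon$, let $q_z(G)=\inf\{s:G(s)\ge z\}$ and define

$$j(\nu)=\int_0^\nu U_2(z(t),t)\,dt,\qquad J^*(G)=\inf_{0<\nu<1/2}\;e^{j(\nu)}\sup_{0<z<(1-\nu)^m}q_z(G)\,e^{-U(z,\nu)}.\tag{8}$$

The supremum is the smallest error scale whose quantiles, after a fraction $\nu$ of outliers is allowed, bound those of $G$. The factor $e^{j(\nu)}$ is a penalty for allowing them. The criterion $J^*$ is monotone and scale equivariant, and it involves no unknown quantity.

**Theorem 4.** *At the Gaussian model, for $m=1,2$ and every $\epsilon\in(0,1/2)$:*

*(a) $B_J(\epsilon)\ge B^*(\epsilon)$ for every monotone criterion $J$;*

*(b) $B_{J^*}(\epsilon)=B^*(\epsilon)$.*

*As $\epsilon\uparrow1/2$, $B^*\sim\frac12B_{\rm LMS}$ for $m=1$ and $B^*\sim\frac12B_{\rm LQD}$ for $m=2$.*

Part (a) is, in our formulation, the bound of Yohai and Zamar (1993) and Berrendero and Romo (1998). The new statement is (b). For $m=2$, the curve $B_{J^*}$ lies nowhere above that of any GS-estimator, whatever its score in A1 and its constant $b$. For $m=1$ the same holds with respect to S-estimators, CM-estimators, least trimmed squares and least quantile estimators.

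Our proof uses a single-crossing argument of the kind studied by Topkis (1978). The choice of $j$ imitates the integral formula for incentive-compatible payments in mechanism design (Myerson, 1981).

Exact minimaxity is also compatible with full efficiency, once an arbitrarily short interval of values of $\epsilon$ is given up. Let $\mathrm{SD}(G)=(m^{-1}\int s^2\,dG(s))^{1/2}$.

**Theorem 5.** *Fix $\epsilon_0\in(0,1/2)$ and let $J=\min\{J^*,\,c\,\mathrm{SD}\}$ with $c=(1-\epsilon_0)^{0.03}$. At the Gaussian model, for $m=1,2$:*

*(a) $B_J(\epsilon)=B^*(\epsilon)$ for all $\epsilon\in[\epsilon_0,1/2)$;*

*(b) for i.i.d. samples from $H_0$, almost surely, the slope estimator computed from the empirical distribution equals the least squares estimator for all large $n$.*

REMARK 3: Fully efficient estimators with breakdown point 1/2 are known (Gervini and Yohai, 2002); Theorem 5 adds exact minimax bias. The switch between two criteria resembles Hodges' construction, and for small $\epsilon_0$ part (b) may require very large samples. For $\epsilon<\epsilon_0$ we guarantee only $B_J(\epsilon)\le B^*(\epsilon_0)$.

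## 5 Conclusions

Formula (5) separates the factors that govern explosion. The design enters through $K_m$, the score and the errors through $\ell g^{-1}$, and the weight through $\Gamma(a,\rho)$. A jump score is not enough for optimality: when $\rho<1$, weighting gives a further strict gain, and the resulting constant is the best possible for a monotone criterion.

At the Gaussian model, ignorance of $\epsilon$ costs nothing within either class. Full efficiency also leaves the explosion constant unchanged. For $m=1$, the estimator of Theorem 5 has the efficiency of least squares and half the explosion constant of the LMS.

We have not shown that (6) is attained when $\rho>1$, nor studied the sampling distribution of the estimator based on $J^*$ alone.

## Appendix. Proofs.

We use Anderson's (1955) inequality in the following form. If $X$ has a symmetric unimodal density, and $k$ is bounded, even and nonincreasing on $[0,\infty)$, then $Ek(X+c)\le Ek(X)$ for every $c$.

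Under A1 and A3, $g$ is continuous, because $f_0$ is bounded and $\|\bar\chi(\cdot/s)-\bar\chi(\cdot/s')\|_1=2\ell|s-s'|$. Also $g(0+)=1$ and $g(\infty)=0$. Since $g^{-1}$ is monotone, the convergence in A4 is uniform for $\omega$ in compact subsets of $(0,\infty)$.

Write $\Delta_\mu$ for the point mass at $\mu$, and put

$$P^+_\epsilon(s)=(1-\epsilon)^m(1-g(s)),\qquad S^+(\epsilon)=\inf_{s>0}s/w(P^+_\epsilon(s)).$$

**Lemma 1.** *Assume A1–A3 and let $0<\epsilon'<\epsilon<1-\beta$. There is an $N$ such that $S((1-\epsilon)F+\epsilon H)\ge S^+(\epsilon')$ whenever $P_F\le P_{F_0}$ and $H$ has a density bounded by $1/N$.*

**Proof:** Let $P=P_{(1-\epsilon)F+\epsilon H}$. Each expectation involving a draw from $H$ is at most $2\ell s/N$. Hence $P(s)\le P^+_\epsilon(s)+2\ell s/N$.

Put $M=w(1)S^+(\epsilon')<\infty$. The inequality $s/w(P(s))\ge S^+(\epsilon')$ is immediate if $s>M$ or $P(s)\le\beta^m$. In the remaining case, for large $N$ we have $P^+_\epsilon(s)\ge\beta^m/2$, and therefore

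$$P(s)\le P^+_\epsilon(s)\Big(1+\frac{4\ell M}{N\beta^m}\Big)\le P^+_{\epsilon'}(s).$$

The inequality follows again. ∎

**Proof of Theorem 1:** (a) Every contaminated $F$ has $P_F\ge P^+_\epsilon$. Together with Lemma 1, this gives

$$S^+(\epsilon-\delta^2)\le B^+(\epsilon)\le S^+(\epsilon).$$

By A4, replacing $\delta$ with $\delta+\delta^2$ changes the right side of (3) by a factor $1+o(1)$. So it suffices to prove (3) for $S^+$.

Let $d=1-\beta^m/(1-\epsilon)^m\sim m\delta/\beta$. Then $w(P^+_\epsilon(s))>0$ exactly when $g(s)=\omega d$ with $\omega\in[0,1)$. In that case

$$P^+_\epsilon(s)-\beta^m=\big((\beta+\delta)^m-\beta^m\big)(1-\omega).$$

By A2, $w(P_\epsilon^+(s))\sim\delta^a(1-\omega)^a$ uniformly in $\omega$. For $\omega>0$ the smallest such $s$ is $g^{-1}(\omega d)$, and the case $\omega=0$ is covered by letting $\omega\downarrow0$. Thus

$$S^+(\epsilon)\sim\delta^{-a}g^{-1}(d)\inf_{0<\omega<1}\frac{g^{-1}(\omega d)}{g^{-1}(d)}(1-\omega)^{-a}.$$

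For any $\eta>0$, the quotient converges to $\omega^{-\rho}$ uniformly on $[\eta,1]$. On $(0,\eta)$ it is at least its value at $\eta$. Letting $\eta\downarrow0$, we see that the infimum converges to

$$\inf_{0<\omega<1}\omega^{-\rho}(1-\omega)^{-a}=\frac{(a+\rho)^{a+\rho}}{a^a\rho^\rho}.$$

(b) Let $Q(s)=\sup_\mu E\bar\chi((u-\mu)/s)$. The supremum is attained because $f_0\in C_0$. Every contaminated $F$ satisfies $P_F\le P^-_\epsilon$, where

$$P^-_\epsilon=\epsilon+(1-\epsilon)Q\quad(m=1),\qquad P^-_\epsilon=\epsilon^2+2\epsilon(1-\epsilon)Q+(1-\epsilon)^2P_{F_0}\quad(m=2).$$

For each $s$, a suitable point mass contamination gives equality. Hence $B^-(\epsilon)=\inf_s s/w(P^-_\epsilon(s))$, and point masses suffice in the definition of $B^-$.

Let $f^*$ be the density of $u_1-u_2$. It inherits the bound and the modulus of continuity of $f_0$. As $s\downarrow0$,

$$\frac{Q(s)}s=\sup_\mu\int\bar\chi(x)f_0(\mu+sx)\,dx\to2\ell\|f_0\|_\infty,\qquad \int\bar\chi(x)f^*(sx)\,dx\to2\ell\|f_0\|_2^2 .$$

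Both limits are uniform on compact sets of densities, by equicontinuity and dominated convergence. On such a set, $k=2(1-\beta)\ell K(f_0)$ is bounded away from $0$ and $\infty$. Therefore, uniformly as $(s,\delta)\to0$,

$$P^-_\epsilon(s)-\beta^m=m\beta^{m-1}\big[(1+o(1))ks-(1+o(1))\delta\big].\tag{9}$$

Taking $s=\delta(1+\omega)/k$ with $\omega>0$ fixed gives

$$B^-(\epsilon)\le(1+o(1))\,k^{-1}\delta^{1-a}(1+\omega)\omega^{-a}.$$

For the reverse inequality fix $\eta\in(0,1)$, and put $t=(1+\eta)ks-(1-\eta)\delta$. By (9) and A2 there is an $s_0>0$ with the following property. For $s\le s_0$ and small $\delta$, $w(P^-_\epsilon(s))$ vanishes if $t\le0$ and is at most $(1+\eta)t^a$ if $t>0$. In the latter case write $t=(1-\eta)\delta\omega$, so that

$$\frac{s}{w(P^-_\epsilon(s))}\ge\frac{((1-\eta)\delta)^{1-a}}{(1+\eta)^2k}\,(1+\omega)\omega^{-a}.$$

For $s>s_0$ the left side is at least $s_0/w(1)$, which is of larger order than $\delta^{1-a}$. Since $\inf_{\omega>0}(1+\omega)\omega^{-a}=a^{-a}(1-a)^{a-1}$, (4) follows. ∎

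**Proof of Theorem 2:** Let $F_{\boldsymbol\theta}$ be the distribution of $u-\boldsymbol\theta'\mathbf x$. Conditioning on the regressors, and using Anderson's inequality if $m=2$, we obtain

$$P_{F_{\boldsymbol\theta}}\le P_{F_0}.\tag{10}$$

Write $\boldsymbol\theta=t\mathbf v$ with $\|\mathbf v\|=1$. The variable $\mathbf v'\mathbf x-u/t$ has density $f_{\mathbf v,t}=Ef_{\mathbf v}(\cdot+u/t)$. By A5 and dominated convergence, this density depends continuously, in $C_0$, on $\mathbf v$ and on $1/t\in[0,1]$. These densities therefore form a compact set.

The functional $K$ is continuous on this set, because any two densities satisfy $|\|f\|_2^2-\|\tilde f\|_2^2|\le2\|f-\tilde f\|_\infty$. Let $M(\boldsymbol\theta,\epsilon)$ be the infimum of $S$ over all $\epsilon$-contaminations of $F_{\boldsymbol\theta}$. By equivariance and Theorem 1(b),

$$M(t\mathbf v,\epsilon)\sim\frac{t\,\delta^{1-a}}{a^a(1-a)^{1-a}\,\ell K(f_{\mathbf v})}\tag{11}$$

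as $t\to\infty$ and $\delta\to0$, uniformly in $\mathbf v$. Put

$$t_\epsilon=a^a(1-a)^{1-a}\,\ell K_m\,\delta^{a-1}S^+(\epsilon).$$

By (3), $t_\epsilon$ is equivalent to the right side of (5), and it tends to infinity. Fix $\eta\in(0,1/2)$ and let $\delta$ be small.

*Upper bound.* Let $H\in V_\epsilon$. At $\boldsymbol\theta=\mathbf 0$ the residual scale is at most $S^+(\epsilon)$. By (11), it is at least $(1+\eta/2)S^+(\epsilon)$ whenever $\|\boldsymbol\theta\|\ge(1+\eta)t_\epsilon$. Hence $B_{\chi,w}(\epsilon)\le(1+\eta)t_\epsilon$.

*Lower bound.* We use remote leverage points, as in Martin *et al.* (1989) and Croux *et al.* (1994). Choose $\mathbf v$ with $K(f_{\mathbf v})=K_m$. Let $\boldsymbol\theta=(1-\eta)t_\epsilon\mathbf v$ and $\epsilon'=\epsilon-\delta^2$. Since $S^+(\epsilon')\sim S^+(\epsilon)$, (11) provides a $\mu$ with

$$S((1-\epsilon)F_{\boldsymbol\theta}+\epsilon\Delta_\mu)<S^+(\epsilon').$$

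Contaminate with $\mathbf x=NZ\mathbf v$ and $y=\mu+\boldsymbol\theta'\mathbf x$, where $Z$ is standard normal. The residual scale at $\boldsymbol\theta$ is then the left side of the last display.

If $\|\tilde{\boldsymbol\theta}\|\le(1-2\eta)t_\epsilon$, the contaminated residual at $\tilde{\boldsymbol\theta}$ has a density bounded by $1/(N\eta t_\epsilon)$. By (10) and Lemma 1, for large $N$ the scale is at least $S^+(\epsilon')$ at all such $\tilde{\boldsymbol\theta}$. Every minimizing sequence eventually stays outside this ball, so $B_{\chi,w}(\epsilon)\ge(1-2\eta)t_\epsilon$. ∎

**Proof of Corollary 1:** Part (a) follows from (5) and the identity

$$\partial_a\log\Gamma(a,\rho)=\log(a+\rho)-\log(1-a).$$

For (b), write $g_m$ for the function $g$ of order $m$. For every $\mu$ we have $|u_1-u_2|/2\le\max_i|u_i-\mu|$, and hence

$$\bar\chi\Big(\frac{u_1-u_2}{2s}\Big)\ge\bar\chi\Big(\frac{u_1-\mu}s\Big)\bar\chi\Big(\frac{u_2-\mu}s\Big).$$

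Thus $g_2(2s)\le1-(1-g_1(s))^2\le2g_1(s)$, so $g_2^{-1}(4\delta)\le2g_1^{-1}(2\delta)$. Also $K_2\le\frac32K_1$, because $\|f\|_2^2\le\|f\|_\infty$. Now (5) gives the bound 3.

For sharpness take the jump score and triangular errors on $[-1,1]$. Then $g_m^{-1}(t)\to m$ as $t\downarrow0$. With $p=1$ and trapezoidal design densities approaching a uniform one, $K_2/K_1$ approaches $3/2$.

For (c), the Gaussian model has $g_2^{-1}=\sqrt2\,g_1^{-1}$ and $K_2/K_1=1+1/(2\sqrt2)$. Apply (5) and A4. ∎

The next lemma adapts the stochastic domination argument of Yohai and Zamar (1993).

**Lemma 2.** *Assume A3 and A5, and define $P^+_\epsilon$ from the jump score. Let $0<\epsilon<1/2$, $\boldsymbol\theta\ne\mathbf 0$ and $\mu\in\mathbb R$. Let $r_1,r_2$ be independent with distribution $(1-\epsilon)\mathcal L(u-\boldsymbol\theta'\mathbf x-\mu)+\epsilon\Delta_0$. Let $G$ be the distribution function of $|r_1|$ if $m=1$, and of $|r_1-r_2|$ if $m=2$. If $G>P^+_\epsilon$ on $(0,\infty)$, then $B_J(\epsilon)\ge\|\boldsymbol\theta\|$ for every monotone criterion.*

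**Proof:** The function $G-P^+_\epsilon$ is continuous and has positive limits at $0$ and $\infty$. It is therefore bounded below by some $\eta>0$.

Let $\xi=ZW$, where $Z$ is standard normal and $W\ge1$ is independent of $Z$, with $P(W>s)=\sqrt{1-G(s)}$ for $s\ge1$. Then $\xi$ has a symmetric unimodal density bounded by $1/2$. Since $P(|\xi|>s)\ge P(|Z|>1)P(W>s)$, there is an $s_0$ such that

$$\epsilon P(|\xi|>s)\ge1-G(s)\qquad\text{for }s\ge s_0 .$$

Write $\boldsymbol\theta=t\mathbf v$ with $\|\mathbf v\|=1$ and fix $t'\in(0,t)$. Choose $N$ with $N(t-t')\ge\max\{1,s_0/\eta\}$. Let $H$ be obtained by contaminating with $\mathbf x=N\xi\mathbf v$ and $y=\mu+\boldsymbol\theta'\mathbf x$. Then $G_{H,\mu,\boldsymbol\theta}=G$.

At any $(\alpha,\tilde{\boldsymbol\theta})$ with $\|\tilde{\boldsymbol\theta}\|\le t'$, the contaminated residual is a constant plus $N'\xi$, where $N'\ge N(t-t')$. For $s\le s_0$, (10) gives

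$$G_{H,\alpha,\tilde{\boldsymbol\theta}}(s)\le P^+_\epsilon(s)+s_0/N'\le G(s).$$

For $s\ge s_0$, consider the event that the first observation is contaminated. Anderson's inequality gives

$$1-G_{H,\alpha,\tilde{\boldsymbol\theta}}(s)\ge\epsilon P(|\xi|>s)\ge1-G(s).$$

Hence $J(G_{H,\alpha,\tilde{\boldsymbol\theta}})\ge J(G_{H,\mu,\boldsymbol\theta})$. Either $(\mu,\boldsymbol\theta)$ is a minimizer, or every minimizing sequence eventually has $\|\boldsymbol\theta_k\|>t'$. In both cases $B_J(\epsilon)\ge t'$. Let $t'\uparrow t$. ∎

**Proof of Theorem 3:** Fix $\eta\in(0,1)$ and choose $\mathbf v$ with $K(f_{\mathbf v})=K_m$. Put $\boldsymbol\theta=t\mathbf v$, where

$$t=(1-\eta)\,\Gamma^*(\rho)K_m\,g^{-1}(2m\delta)/\delta\to\infty .$$

Let $\mu$ maximize the density of $F_{\boldsymbol\theta}$. We verify the hypothesis of Lemma 2 for small $\delta$.

The densities $f_{\mathbf v,t}$ are equicontinuous and converge uniformly to $f_{\mathbf v}$. Hence

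$$G(s)-\epsilon^m=(1+o(1))K_m\,s/t\quad\text{uniformly for }0<s\le s_1=3\delta t/K_m.\tag{12}$$

Write $g(s)=2m\delta\omega$. For $m=1,2$ we have $(1-\epsilon)^m-\epsilon^m=2\delta$ and $(1-\epsilon)^m\ge1/(2m)$. Therefore

$$P^+_\epsilon(s)-\epsilon^m\le\delta(2-\omega).\tag{13}$$

If $s\ge s_1$, then $G(s)-\epsilon^m\ge(3+o(1))\delta$, which exceeds (13). If $\omega\ge2$, then $G(s)>\epsilon^m\ge P^+_\epsilon(s)$.

It remains to treat $s<s_1$ and $0\le\omega<2$. Direct minimization gives $\inf_{0<\omega<2}\omega^{-\rho}/(2-\omega)=\Gamma^*(\rho)$. Fix a small $\eta'>0$ and put $\omega'=\max\{\omega,\eta'\}$. Then, uniformly in $\omega$,

$$\frac{s}{g^{-1}(2m\delta)}\ge\frac{g^{-1}(2m\delta\omega')}{g^{-1}(2m\delta)}\ge(1-o(1))\,\Gamma^*(\rho)\,(1-\eta'/2)(2-\omega).$$

With $\eta'=\eta$, (12) yields

$$G(s)-\epsilon^m\ge(1-o(1))\,\frac{1-\eta/2}{1-\eta}\,\delta(2-\omega),$$

which again exceeds (13). Lemma 2 gives $B_J(\epsilon)\ge t$, and (6) follows as $\eta\downarrow0$. Attainment follows from Theorem 2, since $\ell=1$. ∎

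In the rest of the Appendix the model is Gaussian and $\bar\Psi=1-\Psi$.

**Lemma 3.** *For $0<\epsilon<1/2$, both $U_2(z,\epsilon)$ and $L_2(z,\epsilon)$ are strictly increasing in $z$, and $U_2>0$.*

**Proof:** Put $y=e^{U}/\sqrt m$ and $x=e^L/\sqrt m$. Both increase with $z$. Implicit differentiation gives

$$U_2=\frac{m}{1-\epsilon}\,\frac{\Psi(y)}{y\Psi'(y)}=\frac m{1-\epsilon}\int_0^1e^{(1-t^2)y^2/2}\,dt,\tag{14}$$

which is positive and increasing in $y$.

Similarly $L_2=-V_m(x)/(1-\epsilon)$. With $\lambda=\epsilon/(1-\epsilon)\in(0,1)$, the functions $V_m$ are

$$V_1(x)=\frac{\bar\Psi(x)}{x\Psi'(x)},\qquad V_2(x)=\frac{2[\bar\Psi(x)-(1-\lambda)\bar\Psi(\sqrt2x)]}{x\Psi'(x)\,[1+2\sqrt2\lambda e^{-x^2/2}]}.\tag{15}$$

We must show that they decrease. Let $\zeta=x^2/2$ and $d\pi(t)=e^{-\zeta t}(1+t)^{-1/2}dt$ on $(0,\infty)$. Then $V_1=\frac12\int d\pi$, which decreases in $\zeta$. Also

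$$V_2=\frac{\int k\,d\pi}{1+2\sqrt2\lambda e^{-\zeta}},$$

where $k=1$ on $(0,1)$ and $k=\lambda$ on $[1,\infty)$. Thus $-dV_2/d\zeta$ has the sign of

$$\int kt\,d\pi+2\sqrt2\lambda e^{-\zeta}\int k\,(t-1)\,d\pi\ \ge\ \lambda\Big[\int t\,d\pi-2\sqrt2e^{-\zeta}\int_0^1(1-t)\,d\pi\Big].$$

Jensen's inequality for the density $\zeta^2te^{-\zeta t}$ gives $\zeta^2\int t\,d\pi\ge(1+2/\zeta)^{-1/2}$. Dropping the factor $(1+t)^{-1/2}$ gives $\zeta^2\int_0^1(1-t)\,d\pi\le\zeta-1+e^{-\zeta}$. So it is enough to check that

$$(1+2/\zeta)^{-1/2}>2\sqrt2\,e^{-\zeta}(\zeta-1+e^{-\zeta}).$$

For $\zeta\le1$, the left side is at least $\sqrt{\zeta/3}>0.57\sqrt\zeta$. The right side is at most $\sqrt2\,\zeta^2e^{-\zeta}\le\sqrt{2\zeta}/e<0.53\sqrt\zeta$.

For $\zeta\ge1$, the left side exceeds $0.57$. The right side is at most

$$2\sqrt2\max_\zeta e^{-\zeta}(\zeta-1+e^{-1})=2\sqrt2\,e^{-2+1/e}<0.56.\qquad∎$$

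**Lemma 4.** *The function $j$ is well defined and finite. Put $h(\epsilon)=j(\epsilon)-R(\epsilon,\epsilon)$. Then $h(0+)=0$ and, for all $\epsilon,\nu\in(0,1/2)$,*

$$j(\nu)-R(\epsilon,\nu)\ge h(\epsilon),\tag{16}$$

$$h(\epsilon)\le0.53\log(1-\epsilon).\tag{17}$$

**Proof:** *Regularity.* The function minimized in (7) is smooth. It tends to infinity at both ends of its interval, locally uniformly in $(\epsilon,\nu)$. Hence minimizers exist and stay locally in a compact interval, and $R$ is locally Lipschitz. The function $z(\cdot)$ is lower semicontinuous, hence measurable.

Let $x<y$ be the quantities of Lemma 3 at $(z(\epsilon),\epsilon)$. The first-order condition in (7) reads

$$(1-\epsilon)^m\,y\Psi'(y)=x\frac{d}{dx}G^-_\epsilon(\sqrt m\,x)\ge(1-\epsilon)^m\,x\Psi'(x).$$

Since $t\Psi'(t)$ strictly decreases on $[1,\infty)$, this forces $x<1$. Consequently $\limsup_{\epsilon\downarrow0}z(\epsilon)\le\Psi(1)<1$. By (14), the integrand defining $j$ is bounded near zero, so $j$ is finite.

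Evaluating (7) at a fixed $z$ shows that $0\le R(\epsilon,\epsilon)\to0$ as $\epsilon\downarrow0$. Hence $h(0+)=0$.

*Proof of (16).* Let $\epsilon<\epsilon'$, and let $z$ and $z'$ be minimizers for $R(\epsilon,\nu)$ and $R(\epsilon',\nu)$. We claim that $z\le z'$. If $z>z'$, both points are feasible in both problems. Adding the two optimality inequalities gives

$$L(z,\epsilon')-L(z,\epsilon)\le L(z',\epsilon')-L(z',\epsilon),$$

which contradicts Lemma 3.

Now fix $\epsilon$. Let $\nu$ be a point of differentiability of $R(\epsilon,\cdot)$, and let $z$ be a minimizer there. The smooth function $U(z,\cdot)-L(z,\epsilon)$ touches $R(\epsilon,\cdot)$ from above at $\nu$. Hence $\partial_\nu R(\epsilon,\nu)=U_2(z,\nu)$.

By the claim, $z\le z(\nu)$ if $\nu>\epsilon$, and $z\ge z(\nu)$ if $\nu<\epsilon$. For almost every $\nu$,

$$\partial_\nu\,[j(\nu)-R(\epsilon,\nu)]=U_2(z(\nu),\nu)-U_2(z,\nu).$$

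By Lemma 3, this is nonnegative for $\nu>\epsilon$ and nonpositive for $\nu<\epsilon$. Integration gives (16).

*Proof of (17).* The same touching argument, applied along the diagonal, gives

$$h'(\epsilon)=L_2(z(\epsilon),\epsilon)=-V_m(x)/(1-\epsilon)$$

almost everywhere. It suffices to show that $V_m(x)\ge0.53$. Recall that $x<1$ and that $V_m$ decreases.

For $m=1$, $V_1(x)>V_1(1)>0.65$. For $m=2$ and $\lambda\le1/2$, (15) gives

$$V_2(x)>V_2(1)\ge\frac{0.160+0.157\lambda}{0.242+0.416\lambda}\ge0.53 .$$

For $m=2$ and $\lambda>1/2$, the constraint $z(\epsilon)<(1-\epsilon)^2$ implies $(1+2\lambda)\Psi(x)<1-\lambda^2$. Thus $\Psi(x)<3/8$ and $x<1/2$. Therefore

$$V_2(x)\ge\frac{2\lambda}{1+2\sqrt2\lambda}\,V_1(1/2)>0.41\times1.75>0.53.\qquad∎$$

**Proof of Theorem 4:** Write $\tau=(1+\|\boldsymbol\theta\|^2)^{1/2}$.

(a) Let $0<\|\boldsymbol\theta\|<B^*(\epsilon)$, so that $\log\tau<R(\epsilon,\epsilon)$. In Lemma 2 take $\mu=0$. Then $G(s)=G^-_\epsilon(s/\tau)$ and $P^+_\epsilon=G^+_\epsilon$.

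Fix $s>0$ and put $z=G^+_\epsilon(s)$. If $z\le\epsilon^m$, then clearly $G(s)>z$. Otherwise (7) gives $\tau e^{L(z,\epsilon)}<s$, and again $G(s)>z$. Lemma 2 now yields $B_J(\epsilon)\ge\|\boldsymbol\theta\|$.

(b) Let $H\in V_\epsilon$. Since $G_{H,0,\mathbf 0}\ge G^+_\epsilon$, the choice $\nu=\epsilon$ in (8) gives

$$J^*(G_{H,0,\mathbf 0})\le e^{j(\epsilon)}.\tag{18}$$

By Anderson's inequality, for every $(\alpha,\boldsymbol\theta)$,

$$G_{H,\alpha,\boldsymbol\theta}(s)\le G^-_\epsilon(s/\tau).\tag{19}$$

So $q_z(G_{H,\alpha,\boldsymbol\theta})\ge\tau e^{L(z,\epsilon)}$ for $z>\epsilon^m$. By (16),

$$J^*(G_{H,\alpha,\boldsymbol\theta})\ge\tau\inf_\nu e^{j(\nu)-R(\epsilon,\nu)}=\tau e^{h(\epsilon)}.\tag{20}$$

Comparing (18) and (20), every minimizing sequence satisfies $\limsup_k\tau_k\le e^{R(\epsilon,\epsilon)}$. Thus $B_{J^*}(\epsilon)\le B^*(\epsilon)$, and (a) gives equality.

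For the last assertion, recall that $\rho=0$ for the jump score. Theorem 3, applied to $J^*$, bounds $B^*$ from below. Part (a), applied to the weighted jump estimator with $a=1/2$, bounds it from above. By (5), both bounds are equivalent to one half of the maxbias of the unweighted jump estimator. ∎

**Proof of Theorem 5:** (a) For both values of $m$, $\mathrm{SD}(G^-_\epsilon)=\sqrt{1-\epsilon}$. If $\epsilon\ge\epsilon_0$ and $H\in V_\epsilon$, then (19) and (17) give

$$c\,\mathrm{SD}(G_{H,\alpha,\boldsymbol\theta})\ge\tau(1-\epsilon)^{0.53}\ge\tau e^{h(\epsilon)}.$$

Hence (18) and (20) remain true with $J$ in place of $J^*$, and $B_J(\epsilon)\le B^*(\epsilon)$. Since $J$ is monotone, Theorem 4(a) gives equality.

(b) Let $H_n$ be the empirical distribution. By the Glivenko–Cantelli theorem for half-spaces, the empirical probabilities of residual intervals converge almost surely, uniformly in the interval and in $(\alpha,\boldsymbol\theta)$. For $m=2$ we apply this to each member of the pair in turn. By (19) with $\epsilon=0$, there are almost surely numbers $\eta_n\to0$ such that

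$$G_{H_n,\alpha,\boldsymbol\theta}\le G^-_0+\eta_n\qquad\text{for all }(\alpha,\boldsymbol\theta).$$

Fix a small $\epsilon>0$. We bound from below the term of index $\nu$ in (8), for $G=G_{H_n,\alpha,\boldsymbol\theta}$.

If $\nu\le\epsilon$, take $z=1/4$ and use $j\ge0$ and $G_0^-=G_0^+$. The term is at least

$$\exp\{U(1/4-\eta_n,0)-U(1/4,\epsilon)\}.$$

If $\nu>\epsilon$, only levels $z<(1-\epsilon)^m$ occur. The function $G^-_\epsilon-G^-_0$ is continuous and positive, so on any fixed compact interval it exceeds $\eta_n$ for large $n$. Hence $q_z(G)\ge e^{L(z,\epsilon)}$ for all $\epsilon^m<z<(1-\epsilon)^m$. By (16), the term is at least $e^{h(\epsilon)}$.

Letting $n\to\infty$ and then $\epsilon\downarrow0$, we obtain

$$\liminf_n\ \inf_{\alpha,\boldsymbol\theta}J^*(G_{H_n,\alpha,\boldsymbol\theta})\ge1 .$$

On the other hand, $\mathrm{SD}(G_{H_n,\alpha,\boldsymbol\theta})$ is minimized at the least squares slope, and its minimum tends to 1 almost surely. Since $c<1$, for large $n$ the minimizers of $J$ are exactly those of $\mathrm{SD}$. ∎
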